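# On the number of runs and stages needed for selecting response variables when only a few responses can be measured together

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how many observations are needed to identify the non-redundant responses in multivariate linear regression when each experimental run records at most $m$ of the $p$ responses. The responses and the $k$ explanatory variables are jointly normal, with no condition on eigenvalues. At most $s$ responses are non-redundant, and each has kick-one-out signal at least $\tau$, where $s\ge2$ and $\tau\le1$ are known. For fixed $s$, $k$, $\tau$ and $m\ge s$, the minimax number of runs for an experiment in $r\le s-2$ stages is $p^{2+(s-2)/r}$, up to a factor of order $(\log p)^2$. For fixed $m\ge2s$, the smallest possible exponent is 2, and it is attained if and only if $r\ge2s-3$. If the number of stages is unrestricted and $6s\le m\le p$, the minimax number of runs is $k+(p/m)^2+(p/m)k^{1/2}/\tau$, up to a factor of order $s^6(\log p)^2$, uniformly in all parameters.

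## 1 Introduction

Consider $p$ responses $y=(y_1,\dots,y_p)'$ that depend on a $k$-dimensional explanatory vector $x$ through the multivariate linear regression model

$$
y\mid x\sim\mathcal N_p(\Theta'x,\Sigma),\tag{1}
$$

with unknown $\Theta$ and unknown positive definite $\Sigma$. In the sense of [8], a group of responses is redundant if its conditional expectation given the other responses is free of $x$. Oda, Yanagihara and Fujikoshi [19] showed that the kick-one-out (KOO) method finds the non-redundant responses consistently when $p$ and $k$ may be proportional to the sample size. Their signal condition concerns only the non-centrality parameters of the KOO statistics, and $\Sigma$ may be arbitrarily ill-conditioned. Related work includes KOO selection of explanatory variables [1], response selection under a different definition [13], and graphical model selection without eigenvalue conditions [12, 15].

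All these results use complete observations. However, a main reason for discarding responses is that they are expensive to measure. An instrument may have few channels, a specimen may allow few assays, or a questionnaire may have to be split [22]. The same restriction then applies to the experiment in which the responses are selected, and the KOO statistics cannot be computed. The experimenter has to decide how many runs to make and how often to stop and revise the choice of measured responses.

Regression with few observed variables per run has been studied in [2, 7, 10, 16], and active covariance estimation in [20]. For $k=1$, our problem is a sparse regression of $x$ on $y$, and the closest results are the following. Foster, Kale and Karloff [7] bounded the prediction regret by $O(p^2(m-s)^{-2}(sn\log p)^{1/2})$ for $n$ runs, assuming bounded norms of the variables and coefficients. Such an additive bound does not identify the relevant variables uniformly in $\Sigma$. Murata and Suzuki [16] obtained a sample size linear in $p/m$ under restricted eigenvalue conditions, but their sample size and their required $m$ grow with the condition number.

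In this paper, we determine the cost of selection assuming joint normality, at most $s$ non-redundant responses, and a population version of the signal condition of [19] with lower bound $\tau$. Let $n_r$ be the minimax number of runs with $r$ stages. For fixed $s$, $k$, $\tau$ and $m\ge s$, we prove

$$
n_r=p^{\,2+(s-2)/r+o(1)}\qquad(1\le r\le s-2).\tag{2}
$$

Thus a design fixed in advance needs about $p^s$ runs, and one revision lowers the exponent to $s/2+1$. For fixed $m\ge2s$, the exponent reaches its minimum value 2 at exactly $2s-3$ stages. For $s-2<r<2s-3$ we give two-sided bounds. They determine the exponent in many cases but not in all.

We also allow $k$ and $m$ to grow and $\tau$ to decrease. With unrestricted stages and $6s\le m\le p$, the minimax number of runs is

$$
R=k+\frac{p^2}{m^2}+\frac pm\cdot\frac{k^{1/2}}{\tau},\tag{3}
$$

up to a factor of order $s^6(\log p)^2$. In particular, the quadratic term is multiplied neither by $k$ nor by $1/\tau$.

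The proofs draw on several known ideas. Sampling from the unresolved objects and inferring most of the rest goes back to [3] and is used in [4, 11]. We combine this with sample compression [6], determinant maximization [5, 14], a matrix-weighted Horvitz–Thompson estimator [9], and majority rules [17]. The lower bound for stages adapts the idea of pointer chasing [18] to a normal distribution. A trade-off between stages and measurements for sparse recovery from linear measurements is studied in [21].

Section 2 defines the model class and the experiments. Section 3 presents the bounds. Section 4 lists the exponents for small $s$ and discusses the limits of the results. The proofs are collected in the Appendices.

## 2 Framework for selecting response variables from partial measurements

### 2.1 Redundancy and the kick-one-out signal

**Assumption A1.** *In addition to (1), $x\sim\mathcal N_k(0,\Phi)$, where $\Phi$ is unknown and positive definite.*

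Under A1, $(x,y)$ may have any non-degenerate centered normal distribution. Let $\omega=\{1,\dots,p\}$ and $\Lambda=\mathrm{Cov}(y)$. For $j\subset\omega$, write

$$
E[x\mid y_j]=B_jy,\qquad \Psi_j=\mathrm{Cov}(x\mid y_j),
$$

where the $k\times p$ matrix $B_j$ has zero columns outside $j$. Then

$$
\Psi_j-\Psi_\omega=(B_j-B_\omega)\Lambda(B_j-B_\omega)'.\tag{4}
$$

The responses outside $j$ are redundant exactly when they are conditionally independent of $x$ given $y_j$, that is, when $B_j=B_\omega$. Hence the true subset $j_*$ is the set of indices of the nonzero columns of $B_\omega$. It may be empty.

For $a\in\omega$, let $\ell=\omega\setminus\{a\}$ and let $\beta_a$ be the $a$th column of $B_\omega$. Factoring $\det\mathrm{Cov}(x,y_a\mid y_\ell)$ in two ways gives

$$
\gamma_a:=\frac{\mathrm{Var}(y_a\mid y_\ell)}{\mathrm{Var}(y_a\mid y_\ell,x)}-1
=\frac{\det\Psi_\ell}{\det\Psi_\omega}-1
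=\mathrm{Var}(y_a\mid y_\ell)\,\beta_a'\Psi_\omega^{-1}\beta_a.\tag{5}
$$

We call $\gamma_a$ the KOO signal. With $n$ complete observations, the non-centrality parameter $\delta_\ell$ of [19] is distributed as $\gamma_a\chi^2(n-p+1)$ under A1. Their signal condition therefore corresponds to the second part of the next assumption.

**Assumption A2.** *For known $s\ge2$ and $\tau\in(0,1]$, we have $\#(j_*)\le s$, and $\gamma_a\ge\tau$ for every $a\in j_*$.*

We write $\preceq$ for the positive semidefinite order. If $j$ omits some $a\in j_*$, then $\Psi_j\succeq\Psi_\ell$, and $\Psi_\ell-\Psi_\omega$ has rank one. Consequently,

$$
\Psi_j=\Psi_\omega\quad(j\supset j_*),\qquad
\lambda_{\max}(\Psi_\omega^{-1}\Psi_j)\ge1+\tau\quad(j\not\supset j_*).\tag{6}
$$

### 2.2 Experiments in stages

In a *run*, the experimenter chooses a *panel* $A\subset\omega$ with $\#(A)\le m$ and then observes $(x,y_A)$ for a new independent copy of $(x,y)$. An *$r$-stage method* makes its runs in $r$ consecutive batches and finally returns a subset $\hat j$. The size and the panels of a batch may depend on earlier batches and on independent randomization.

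Let $n_r$ be the smallest $n$ for which some $r$-stage method with at most $n$ runs satisfies $P(\hat j=j_*)\ge2/3$ for every distribution obeying A1 and A2. Define $n_\infty$ in the same way without a limit on the stages. The methods constructed below have error probability at most $1/p$, so they are uniformly consistent as $p\to\infty$.

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. Sample sizes are rounded up to integers. We write $M\approx_\epsilon\Omega$ when $(1-\epsilon)\Omega\preceq M\preceq(1+\epsilon)\Omega$.

## 3 Minimax number of runs for selecting response variables

First, we consider what can be inferred about sets of variables that have never been measured together. Let $z\sim\mathcal N_d(0,\Omega)$ with $d\ge2$ and $\Omega$ positive definite. Let $\mathcal V$ be a family of $q$-element subsets of $\{1,\dots,d\}$ whose union is the full set. We call its members *views*, and we let $\mathcal U\subset\mathcal V$ be nonempty. The following two lemmas are proved in Appendix 1.

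**Lemma 1.** *Let $K_U$ $(U\in\mathcal U)$ be positive semidefinite $D\times D$ matrices, and let $K_0$ be positive definite. Draw $U_1,\dots,U_N$ independently and uniformly from $\mathcal U$, where $N\ge4D$, and put $K_i=K_{U_i}$. With probability at least $1-e^{-10D}$, the following holds for all matrices $W_i$ with $K_i/9\preceq W_i\preceq K_i$ $(0\le i\le N)$. If $I\subset\{1,\dots,N\}$ maximizes the determinant of $J=W_0+\sum_{i\in I}W_i$ subject to $\#(I)=2D$, then $K_U\preceq81J$ for all but a fraction $CD\log(N/D)/N$ of $\mathcal U$.*

**Lemma 2.** *Let $K_U$ be $\Omega_{UU}^{-1}$ bordered by zeros. Let $U_i$ be finitely many views, let $0\preceq W_i\preceq K_{U_i}$, and let $\mu$ be a probability vector for which $H=(\sum_i\mu_iW_i)^{-1}$ exists. Draw $i_1,\dots,i_b$ from $\mu$, independently of each other and of $z$, and put*

$$
\tilde z=b^{-1}H(W_{i_1}+\dots+W_{i_b})z.
$$

*Then $\tilde z$ uses only the coordinates in the drawn views, $E[\tilde z\mid z]=z$, and $E[\tilde z\tilde z']\preceq\Omega+H/b$.*

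An experiment *resolves* a view $U$ by returning an estimate $\hat\Omega_U$. We call the experiment *$(\epsilon,\theta)$-successful* if every returned estimate satisfies $\hat\Omega_U\approx_\epsilon\Omega_{UU}$ and at most a fraction $\theta$ of $\mathcal U$ is left unresolved. The lemmas yield two such experiments (see Appendix 2).

**Proposition 1.** *Let $0<\epsilon\le1/2$. In each of the following cases, there is an experiment that is $(\epsilon,\theta)$-successful with probability at least $1-d^{-5}$ for every $\Omega$.*

(i) *A run can observe one view, and $N\ge4d^2$. The experiment has one stage and at most $Cq^3\epsilon^{-2}N\log N$ runs, and $\theta=Cd^2(\log N)/N$.*

(ii) *A run can observe any $2b$ views, where $1\le b\le d$, and $N\ge4d$. The experiment has two stages and at most $C\{qN/b+q^3\epsilon^{-2}(d/b)^2\}\log N$ runs, and $\theta=Cd\log(N/d)/N$.*

Roughly, $N\ge d^2$ runs divide the number of unresolved views by $N/d^2$ in one stage, or by $N/d$ in two stages.

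Next, we give a converse. In its proof, many responses are each close to a sum of a few others. The summands are specified by a code of $L$ symbols, and the $l$th symbol has about $p^{f_l}$ possible values. A symbol becomes visible only when a panel cancels the contributions of all the preceding symbols (see Appendix 3).

**Proposition 2.** *Let $p\ge s$. Suppose that $f_1,\dots,f_L\in(0,1]$ can be divided into at most $s-1$ groups, each with sum at most 1. For integers $1=l_0\le l_1\le\dots\le l_r=L$, put*

$$
f_*=\min_{1\le i\le r}\ \sum_{l=l_{i-1}}^{l_i}f_l.
$$

*Then $n_r\ge\lfloor p/s\rfloor^{1+f_*}/\{36rm(2m)^L\}$.*

The two propositions give our first main result (see Appendix 4).

**Theorem 1.** *Suppose that Assumptions A1 and A2 hold, and fix $s$, $m$, $k$, $\tau$ and $r$. There are positive constants $c_1$ and $C_1$, depending only on these quantities, such that the following statements hold for all sufficiently large $p$.*

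(i) *If $m<s$, then $n_r=n_\infty=\infty$.*

(ii) *If $m\ge s$ and $r\le s-2$, then*

$$
c_1\,p^{2+(s-2)/r}\le n_r\le C_1\,p^{2+(s-2)/r}(\log p)^2.
$$

(iii) *If $m\ge2s$ and $s-2<r<2s-3$, put $t=\lfloor(r-1)/2\rfloor$ and $\rho=(r-t)/(s-2-t)$. Then*

$$
c_1\,p^{2+1/\lceil\rho\rceil}\le n_r\le C_1\,p^{2+1/\rho}(\log p)^2.
$$

(iv) *If $m\ge2s$ and $r\ge2s-3$, then $c_1p^2\le n_\infty\le n_r\le C_1p^2(\log p)^2$.*

The lower exponents in (ii) and (iii) exceed 2. For $r=2s-4$ we have $\rho=s-1$. Hence we obtain the exact number of stages needed for the best exponent.

**Corollary 1.** *Under Assumptions A1 and A2, with $s$, $k$, $\tau$, $r$ and $m\ge2s$ fixed, $n_r=p^{2+o(1)}$ if and only if $r\ge2s-3$. For $s\ge3$, one stage fewer requires $n_{2s-4}=p^{2+1/(s-1)+o(1)}$ runs.*

Finally, we let all parameters vary. The method behind Theorem 1 estimates every $\Psi_j$ with $\#(j)\le s$, which is wasteful for large $k$ or small $\tau$. We therefore apply Proposition 1 to $y$ alone and only at a constant accuracy. We then repeatedly draw a candidate subset at random and discard the subsets that fit worse. These comparisons require only squared norms, whose estimation cost is proportional to $k^{1/2}$ (see Appendix 5).

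**Theorem 2.** *Suppose that Assumptions A1 and A2 hold and that $6s\le m\le p$. With $R$ defined by (3) and absolute constants $c$ and $C$,*

$$
cR\le n_\infty\le Cs^6(\log p)^2R.
$$

If $s$ and $\tau$ are fixed, as in [19], the last term in (3) is bounded by a constant multiple of the other two. The minimax number of runs is then $k+(p/m)^2$, up to a factor of order $(\log p)^2$.

## 4 Numerical values of the exponent

Table 1 gives the limit of $\log n_r/\log p$ for all $r$ and all $s\le5$. Every entry follows from Theorem 1, except for the lower bound at $(s,r)=(5,4)$. That bound follows from Proposition 2 with

$$
(f_1,\dots,f_6)=(\tfrac23,1,\tfrac23,1,\tfrac13,\tfrac13),\qquad(l_0,\dots,l_4)=(1,2,3,4,6).
$$

These numbers form four groups of sum 1, and $f_*=5/3$.

Table 1: Exponent of $p$ in $n_r$ for fixed $k$, $\tau$ and $m\ge2s$.

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r=5$ | $r=6$ | $r\ge7$ |
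|---|---|---|---|---|---|---|---|
| $s=2$ | 2 | 2 | 2 | 2 | 2 | 2 | 2 |
| $s=3$ | 3 | 5/2 | 2 | 2 | 2 | 2 | 2 |
| $s=4$ | 4 | 3 | 5/2 | 7/3 | 2 | 2 | 2 |
| $s=5$ | 5 | 7/2 | 3 | 8/3 | 7/3 | 9/4 | 2 |

For general $s$, we have not determined the exponent in Theorem 1 (iii) when $\rho$ is not an integer. We also do not claim that the powers of $s$ and $\log p$ are optimal. The lower bounds are worst-case statements, and those of order $p^2$ or more use ill-conditioned covariance matrices. Finally, our methods enumerate subsets and are not claimed to be computationally efficient.

## Appendix 1: Proofs of Lemmas 1 and 2

First, we show Lemma 1. For a fixed $I$ of size $2D$, put $K_I=K_0+\sum_{i\in I}K_i$, and call $U$ *exceptional for $I$* if $K_U\not\preceq9K_I$. Condition on $(U_i)_{i\in I}$. If more than a fraction $\theta$ of $\mathcal U$ is exceptional, the probability that none of the other draws is exceptional is at most $e^{-\theta N/2}$. There are at most $(eN/(2D))^{2D}$ sets $I$. Take $\theta=CD\log(N/D)/N$. Then, with probability at least $1-e^{-10D}$, every $I$ for which no other draw is exceptional has an exceptional fraction at most $\theta$.

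Now let $I$ maximize the determinant. We claim that $W_l\preceq J$ for every $l\notin I$. Otherwise, $\det(J+W_l)>2\det J$. Since

$$
\sum_{i\in I}\mathrm{tr}\{(J+W_l)^{-1}W_i\}\le D,
$$

some $i\in I$ has trace at most $1/2$. The inequality $\prod(1-\lambda_g)\ge1-\sum\lambda_g$ for $\lambda_g\in[0,1]$ then gives

$$
\det(J+W_l-W_i)\ge\tfrac12\det(J+W_l)>\det J,
$$

which is a contradiction. Thus $K_l\preceq9W_l\preceq9J\preceq9K_I$, and no other draw is exceptional. Every non-exceptional $U$ satisfies $K_U\preceq9K_I\preceq81J$.

Next, we show Lemma 2. The inequalities $0\preceq W_i\preceq K_{U_i}$ imply that $W_i$ vanishes outside $U_i\times U_i$ and that $W_i\Omega W_i\preceq W_i$. The formula for the conditional mean follows from the definition of $H$. Moreover,

$$
E[\tilde z\tilde z']=(1-b^{-1})\Omega+b^{-1}H\Big(\sum_i\mu_iW_i\Omega W_i\Big)H\preceq\Omega+H/b.\qquad\square
$$

## Appendix 2: Proof of Proposition 1

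We use three standard facts.

(F1) For $0<\eta,\delta\le1/2$, the uncentered sample covariance matrix $S$ of $C\eta^{-2}\{q+\log(1/\delta)\}$ observations from $\mathcal N_q(0,\Omega)$ satisfies $S\approx_\eta\Omega$ with probability at least $1-\delta$ [23, Theorem 4.6.1].

(F2) If $u$ and $v$ are jointly normal and centered, then $E[u^2v^2]\le3E[u^2]E[v^2]$.

(F3) Among $C\log(1/\delta)$ independent events, each of probability at least $3/4$, more than half occur with probability at least $1-\delta$.

The next lemma allows us to decide from the data whether a view has been resolved.

**Lemma A.1.** *Fix a view $U$, a function $h\ge0$ on $\mathbb R^U$, and $\eta=\epsilon/8$. Suppose that more than half of a list of symmetric matrices $M$ satisfy*

$$
|v'(M-\Omega_{UU})v|\le\eta\{v'\Omega_{UU}v+h(v)\}\quad\text{for all }v.\tag{7}
$$

*Call a symmetric matrix $\hat\Omega$ admissible if $v'\hat\Omega v\ge h(v)$ for all $v$ and more than half of the list satisfy (7) with $\hat\Omega$ in place of $\Omega_{UU}$. Then every admissible matrix satisfies $\hat\Omega\approx_\epsilon\Omega_{UU}$. An admissible matrix exists if $h(v)\le v'\Omega_{UU}v$ for all $v$.*

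*Proof.* The two majorities have a common member. With $o=v'\Omega_{UU}v$ and $\hat o=v'\hat\Omega v$, this gives $|\hat o-o|\le\eta(o+3\hat o)$. Hence $(1-\epsilon)o\le\hat o\le(1+\epsilon)o$. Under the last condition, $\Omega_{UU}$ itself is admissible. $\square$

In both experiments, we return an admissible matrix whenever one exists. We also use the following equivalence. If $J$ and $\Gamma$ are positive definite and $K$ is $\Gamma^{-1}$, placed on a coordinate set $U$ and bordered by zeros, then

$$
K\preceq81J\iff(J^{-1})_{UU}\preceq81\Gamma.\tag{8}
$$

Indeed, both sides state that $J^{-1/2}E_U\Gamma^{-1/2}$ has operator norm at most 9, where $E_U$ is the coordinate embedding.

**Proof of (ii).** Let $K_U$ be as in Lemma 2. In the first stage, draw $N$ views independently and uniformly from $\mathcal U$. Add at most $d$ fixed views that cover all coordinates. Observe each view on $Cq\log N$ runs, with $2b$ views per run. For a view with sample covariance matrix $S$, let $W$ be $(2S)^{-1}$ bordered by zeros. By (F1) and a union bound, all these matrices satisfy $K_U/3\preceq W\preceq K_U$, except with probability $d^{-10}$.

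Apply Lemma 1 with $D=d$, taking for $K_0$ and $W_0$ the sums over the fixed views. Let $I^+$ consist of $I$ and the fixed views, so that $\#(I^+)\le3d$. Let $\mu$ be uniform on $I^+$. Then $H=\#(I^+)J^{-1}$.

In each run of the second stage, form two vectors $\tilde z^{(1)}$ and $\tilde z^{(2)}$ as in Lemma 2, from the same $z$ and independent draws of views. The product $\tilde z^{(1)}\tilde z^{(2)\prime}$ has mean $\Omega$. Put $\Gamma=\Omega+H/b$. Conditioning on the views and applying (F2) gives

$$
E[(u'\tilde z^{(1)})^2(v'\tilde z^{(2)})^2]\le3(u'\Gamma u)(v'\Gamma v).
$$

Thus the symmetrized average $M$ of $\nu$ such products satisfies

$$
E\big\|\Gamma_{UU}^{-1/2}(M_{UU}-\Omega_{UU})\Gamma_{UU}^{-1/2}\big\|_F^2\le3q^2/\nu.
$$

Set $h(v)=v'(J^{-1})_{UU}v/81$. Then $v'\Gamma_{UU}v\le v'\Omega_{UU}v+243(d/b)h(v)$. For $\nu=Cq^2\epsilon^{-2}(d/b)^2$, Markov's inequality shows that $M_{UU}$ satisfies (7) with probability at least $3/4$.

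Make $Cq\log d$ independent repetitions within the second stage. By (F3), the hypothesis of Lemma A.1 holds for all of the at most $d^q$ views, except with probability $d^{-10}$. By (8), each view with $K_U\preceq81J$ is resolved. Lemma 1 gives the stated $\theta$, and the total failure probability is at most $3d^{-10}\le d^{-5}$.

**Proof of (i).** Let $w$ be the vector of the distinct products $z_az_{a'}$ for which $a$ and $a'$ lie in a common view. Its dimension $D$ satisfies $d\le D\le d^2$. A view $U$ reveals a set $U^{[2]}$ of at most $q^2$ coordinates of $w$. Denote their covariance matrix by $\mathcal C(\Omega_{UU})$. For symmetric $A$,

$$
\mathrm{Var}(z'Az)=2\,\mathrm{tr}(A\Omega A\Omega).
$$

Hence $\mathcal C$ maps positive definite matrices to positive definite matrices, preserves $\preceq$, and is homogeneous of degree two. Let $K_U$ now be $\mathcal C(\Omega_{UU})^{-1}$ bordered by zeros.

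Draw $N$ views as before, and add at most $D$ fixed views covering the coordinates of $w$. Observe each view on $Cq\log N$ runs, and let $W$ be $\mathcal C(2S)^{-1}$ bordered by zeros. Except with probability $d^{-10}$, all these matrices satisfy $K_U/9\preceq W\preceq K_U$. Define $J$ and $I^+$ by Lemma 1 as above.

In the same stage, observe every drawn or fixed view on $Cq\log d$ further groups of $\nu$ runs. These panels do not depend on the matrices $W$. For one group, let $\bar w_i$ be the average of the products observed on view $i$, extended by zeros. Given the first runs,

$$
\hat w=J^{-1}\sum_{i\in I^+}W_i\bar w_i
$$

is unbiased for $E[w]$ and has covariance matrix at most $J^{-1}/\nu$.

For a view $U$, arrange the coordinates of $\hat w$ in $U^{[2]}$ as a symmetric matrix $M$. For $v\in\mathbb R^U$, define $v^{[2]}$ by $v^{[2]\prime}w=(v'z_U)^2$. By the Markov and Cauchy–Schwarz inequalities, with probability at least $3/4$,

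$$
|v'(M-\Omega_{UU})v|\le2q\nu^{-1/2}\big(v^{[2]\prime}J^{-1}v^{[2]}\big)^{1/2}\quad\text{for all }v.
$$

This gives (7) with $h(v)=(v^{[2]\prime}J^{-1}v^{[2]}/162)^{1/2}$ and $\nu=Cq^2\epsilon^{-2}$. If $K_U\preceq81J$, then (8) and $\mathrm{Var}\{(v'z_U)^2\}=2(v'\Omega_{UU}v)^2$ imply $h(v)\le v'\Omega_{UU}v$. The proof ends as in (ii). $\square$

## Appendix 3: Proof of Proposition 2

We prepare three tools, which are also used in Appendices 4 and 5.

*Coupling.* Suppose that two rules for generating a run differ by at most $\delta$ in total variation on every panel outside a family $\mathcal B$. Couple two executions of a method run by run, with the same internal randomization. Outside an event of probability $n\delta$, they agree until a panel in $\mathcal B$ is used. Suppose, in particular, that the rules come from two models with different true subsets and that the method succeeds with probability at least $2/3$ in both. Then, in either model,

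$$
P(\text{a panel in }\mathcal B\text{ is used})\ge\tfrac13-n\delta.\tag{9}
$$

*Masking.* If $w\sim\mathcal N(0,1)$ is independent of $(\xi,u)$, then the laws of $(\xi,w+u)$ and $(\xi,w)$ differ by at most $E|u|$ in total variation. This follows by conditioning on $(\xi,u)$.

*Planting.* Let $j_1\subset\omega\setminus\{a\}$. Suppose that each $y_{a'}$ with $a'\in j_1$ contains a summand $\vartheta g_{a'}$, where the standard normal variable $g_{a'}$ is independent of everything else entering $y_{\omega\setminus\{a\}}$. With new independent variables $g_0\sim\mathcal N(0,1)$ and $e\sim\mathcal N_k(0,I_k)$, and with $0<\varepsilon\le1$, define

$$
y_a=\sum_{a'\in j_1}y_{a'}+\vartheta\varepsilon g_0,\qquad x=(2g_0,0,\dots,0)'+e.\tag{10}
$$

Then $\Psi_\omega=I_k$ and $j_*=j_1\cup\{a\}$. The nonzero columns of $B_\omega$ have norm $2/(\vartheta\varepsilon)$. For $a'\in j_1$, the conditional variance of $y_{a'}$ given the other responses is at least

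$$
\vartheta^2\,\mathrm{Var}(g_{a'}\mid g_{a'}+\varepsilon g_0)=\vartheta^2\varepsilon^2/(1+\varepsilon^2).
$$

For $y_a$, it equals $\vartheta^2\varepsilon^2$. By (5), all signals on $j_*$ are at least 2, so A2 holds if $\#(j_1)\le s-1$. In the null models compared with (10), $x$ has the same marginal law and is independent of $y$.

**The models.** Put $p_0=\lfloor p/s\rfloor$ and $D_l=\lfloor p_0^{f_l}\rfloor\ge p_0^{f_l}/2$. Let $w_{l,i}$ $(l\le L,\ i\le D_l)$ and $g_a$ $(a\in\omega)$ be independent standard normal variables. We refer to $l$ as a level.

For each of the given groups $G$ of levels and each choice $(i_l)_{l\in G}$, introduce a *key* response

$$
y_a=\sum_{l\in G}\varepsilon^lw_{l,i_l}+\varepsilon^{L+1}g_a.
$$

There are at most $p_0$ keys for each group. Also introduce $p_0$ *lock* responses

$$
y_a=\sum_{l=1}^L\varepsilon^lw_{l,\sigma_l(a)}+\varepsilon^{L+1}g_a,\qquad\sigma_l(a)\in\{1,\dots,D_l\}.
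$$

This uses at most $sp_0\le p$ responses. Set each remaining response equal to its $g_a$. Together with an independent $x$, this defines a null model $P_\sigma$ with $j_*=\emptyset$.

For a lock $a$, let $j_1$ contain the key of each group that matches the code $\sigma(a)$. Applying (10) with $\vartheta=\varepsilon^{L+1}$ gives an alternative $P_{\sigma,a}$ satisfying A1 and A2.

Fix a lock $a$. A panel $A$ *covers* level $l$ if some response in $A\setminus\{a\}$ involves $w_{l,\sigma_l(a)}$. It *reaches* level $l$ if it contains $a$ and covers levels $1,\dots,l$.

Panels without $a$ have the same law in the two models. Suppose that $a\in A$ and that $l$ is the first level not covered. By masking, in both models the law of the run is within $O(\varepsilon)$ of the law in which $x$ is independent of the responses and $y_a$ is replaced by

$$
\sum_{l'<l}\varepsilon^{l'}w_{l',\sigma_{l'}(a)}+\varepsilon^lw^\circ,\tag{11}
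$$

where $w^\circ$ is a new standard normal variable. Here and below, $O(\varepsilon)$ is uniform in $\sigma$ and $a$, with $n,r,s,L$ fixed. By (9), a successful method reaches level $L$ under $P_\sigma$ with probability at least $1/3-O(\varepsilon)$.

**Progress in one stage.** Draw all the $\sigma_l(a)$ independently and uniformly, and run the method under $P_\sigma$. The panels contain at most $nm$ responses in total. By Markov's inequality, there is a lock $a$ that is measured more than $N_0=6nm/p_0$ times with probability at most $1/6$. Fix this lock.

Let $E_i$ be the event that the following three conditions hold:

- no panel before stage $i$ reaches level $l_{i-1}$;
- some panel in stage $i$ reaches level $l_i$;
- at most $N_0$ runs in stage $i$ measure $a$.

If level $L$ is reached and $a$ is measured at most $N_0$ times, then $E_i$ occurs for the first stage $i$ in which level $l_i$ is reached. Hence

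$$
\sum_{i=1}^rP(E_i)\ge\tfrac16-O(\varepsilon).\tag{12}
$$

To bound $P(E_i)$, generate the first $i-1$ stages by a modified rule. For a panel containing $a$, use (11) with $l$ equal to the first uncovered level below $l_{i-1}$, or with $l=l_{i-1}$ if there is none. This rule is within $O(\varepsilon)$ of the true one on every panel that does not reach $l_{i-1}$. By coupling, on $E_i$ the two executions choose the same panels for stage $i$, apart from an event of probability $O(\varepsilon)$.

The modified rule does not involve $\sigma_l(a)$ for $l\ge l_{i-1}$. These symbols are therefore independent of the other codes and of the panels chosen for stage $i$ in the modified execution. Each response involves at most one latent variable of each level. Thus a given panel covers levels $l_{i-1},\dots,l_i$ with probability at most $\prod_{l=l_{i-1}}^{l_i}(m/D_l)$, and

$$
P(E_i)\le N_0(2m)^Lp_0^{-f_*}+O(\varepsilon).
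$$

Substituting this in (12) and letting $\varepsilon\to0$ proves Proposition 2. $\square$

## Appendix 4: Proof of Theorem 1

**Part (i).** Take the responses other than $y_a$ to be independent standard normal variables, and apply (10) with $\#(j_1)=s-1$ and $\vartheta=1$. Compare this with the null model having the same law of $y$. Every panel omits either $a$ or a member of $j_1$. By masking, the two laws of any run differ by $O(\varepsilon)$. For finite $n$, this contradicts (9) with $\mathcal B$ empty.

**Lower bounds.** For (ii), write $s-2=ru+v$ with $u\ge1$ and $0\le v<r$. Form a block of $u$ ones followed by $v$ entries equal to $1/r$. Let $(f_l)$ consist of $r$ copies of this block and a final one. The entries form $ru+1+v=s-1$ groups of sum 1. For $i<r$, let $l_i$ be the first position of block $i+1$. Then $f_*=1+(s-2)/r$, and Proposition 2 applies.

For (iii), put $f=1/\lceil\rho\rceil$. Take the alternating sequence $f,1,f,1,\dots$ of length $r+1$, with $l_i=i+1$. It has $t+1$ ones and $r-t$ other entries, and the latter fit into $s-2-t$ groups. Proposition 2 applies with $f_*=1+f$.

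For (iv), take the null model with $y\sim\mathcal N_p(0,I_p)$. For a pair $\{a,a'\}$, apply (10) with $j_1=\{a'\}$ and $\vartheta=1$. On panels not containing the pair, the two laws differ by $O(\varepsilon)$. Letting $\varepsilon\to0$ in (9), we see that each pair is measured together with null probability at least $1/3$. Hence $n\binom m2\ge\binom p2/3$, and

$$
n_\infty\ge p^2/(3m^2)\qquad(2\le m\le p).\tag{13}
$$

**Upper bounds.** Put $t=0$ in (ii), and let $t$ be as stated in (iii). In (iv), it suffices to take $r=2s-3$ and $t=s-2$. In each case, $2t\le r-1$, and the claimed exponent is

$$
\alpha=2+\frac{s-2-t}{r-t}.
$$

Let $z=(x',y')'$, and let the views consist of all coordinates of $x$ together with $s$ responses. Take $\epsilon=\tau/(32ks)$ and $N=C_2p^\alpha\log p$. If the constant $C_2$ is large enough in terms of $s$ and $k$, the values of $\theta$ in Proposition 1 (i) and (ii) are at most $p^{2-\alpha}$ and $p^{1-\alpha}$, respectively.

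Apply Proposition 1 (ii) $t$ times with $b=1$, and Proposition 1 (i) $r-1-2t$ times, always to the unresolved views. Panels larger than $s$ are needed only if $t>0$. After these $r-1$ stages, the number of unresolved views is at most

$$
p^{\,s-t(\alpha-1)-(r-1-2t)(\alpha-2)}=p^\alpha.
$$

If more remain, the method stops with an arbitrary answer. Otherwise, the last stage measures each remaining view directly and applies (F1). The total number of runs is $O(p^\alpha(\log p)^2)$. With probability at least $1-1/p$, all views now have accuracy $\epsilon$.

For each $j$ with $\#(j)\le s$, choose a view containing $j$ and form the Schur complement $\hat\Psi_j$. Schur complements preserve $\preceq$ and scalar multiples, so $\hat\Psi_j\approx_\epsilon\Psi_j$. Therefore

$$
|\log\det\hat\Psi_j-\log\det\Psi_j|\le2k\epsilon=\tau/(16s).
$$

By (4) and (6), $\log\det\Psi_j-\log\det\Psi_\omega$ is zero for $j\supset j_*$ and at least $\tau/2$ otherwise. Thus $j_*$ is the unique minimizer of

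$$
\log\det\hat\Psi_j+\tau\,\#(j)/(4s).\qquad\square
$$

## Appendix 5: Proof of Theorem 2

### Lower bound

In view of (13), it remains to obtain the terms $k$ and $(p/m)k^{1/2}/\tau$.

First, suppose that $1\le n\le k-1$, and allow complete observations. For a unit vector $u$, let

$$
y\sim\mathcal N_p(0,I_p),\qquad x=(I_k-uu')g+\varepsilon u(y_1+e),
$$

where $g\sim\mathcal N_k(0,I_k)$, $e\sim\mathcal N(0,1)$ and $y$ are independent. Here $j_*=\{1\}$ and $\gamma_1=1$. Replacing $y_1$ in the formula for $x$ by an independent copy gives a model with $j_*=\emptyset$.

Average both models over $u$ uniform on the sphere. Let $X$ and $Y$ be the data matrices, and let $w\in\mathbb R^n$ collect the coefficients of $\varepsilon u$. Given $(Y,w)$, the law of $X$ is invariant under right multiplication by orthogonal matrices. It is therefore determined by the law of $XX'=S+\varepsilon^2ww'$, where $S$ is an $n\times n$ Wishart matrix with $k-1$ degrees of freedom, independent of $(Y,w)$. The matrix $S$ has a density, and translation is continuous in $L^1$. Hence the two mixtures converge in total variation to the same law as $\varepsilon\to0$. This proves $n_\infty\ge k$.

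Next, take the null model in which all $k+p$ variables are independent standard normal. For $a\in\omega$ and $u\in\{\pm k^{-1/2}\}^k$, define an alternative by changing only $\mathrm{Cov}(x,y_a)$ to $\varrho u$, where $\varrho^2=\tau/(1+\tau)$. Then $j_*=\{a\}$ and $\gamma_a=\tau$. A normal integral shows that the product of the likelihood ratios for $u$ and $\tilde u$ has null expectation $(1-\varrho^2u'\tilde u)^{-1}$. For $\nu$ complete observations, the chi-squared divergence of the uniform mixture from the null is thus

$$
E(1-\varrho^2u'\tilde u)^{-\nu}-1\le E\exp(2\nu\tau|u'\tilde u|)-1.
$$

We have $P(k^{1/2}|u'\tilde u|>v)\le2e^{-v^2/2}$. Hence, for $\nu=\lfloor ck^{1/2}/\tau\rfloor$ with $c$ small, the total variation distance is at most $1/6$.

Couple the observations used in the first $\nu$ runs that measure $a$. Runs that omit $a$ have the same law in all these models. A successful method must therefore measure $a$ more than $\nu$ times with null probability at least $1/6$. Summing over $a$ gives $nm\ge p(\nu+1)/6$, as required.

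### Upper bound

Let $\eta\le1/10$ be a small absolute constant, chosen below. We use the following estimate of a squared norm.

**Lemma A.2.** *Let $Z_1$ and $Z_2$ be independent copies of a random vector of dimension at most $D$, with mean $\xi$ and covariance matrix at most $\sigma^2I$. If $\sigma^2D^{1/2}\le\eta^2\tau/4$, then $|Z_1'Z_2-|\xi|^2|\le\eta(|\xi|^2+\tau)$ with probability at least $3/4$.*

*Proof.* The product has mean $|\xi|^2$ and variance at most $2\sigma^2|\xi|^2+D\sigma^4\le\eta^2(|\xi|^2+\tau)^2/4$. Apply Chebyshev's inequality. $\square$

By (F3), the median of $Cs\log p$ independent products has the same accuracy except with probability $p^{-s-6}$. This permits a union bound over the at most $p^s$ subsets of size at most $s$.

**Preliminary design.** Take $z=y$, all subsets of size $q=3s$ as views, and $b=\lfloor m/(6s)\rfloor$. Apply Proposition 1 (ii) with $\epsilon=\eta$ and $N=Cp$, so that $\theta\le1/2$. After $\lfloor q\log_2p\rfloor+1$ applications, we have estimates $\hat\Lambda_j\approx_\eta\Lambda_{jj}$ for all $j$ with $\#(j)\le3s$, except with probability $p^{-3}$. This uses at most $Cs^6(p/m)^2(\log p)^2$ runs.

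For each view $U$, let $W_U$ be $(2\hat\Lambda_U)^{-1}$ bordered by zeros. Choose $\mu$ to maximize $\det\sum_U\mu_UW_U$. Differentiating toward the point mass at $U$ gives $\mathrm{tr}(HW_U)\le p$, as in [14]. Hence $H_{UU}\preceq3p\Lambda_{UU}$. Lemma 2 now gives a vector $\tilde y$, computed from at most $m/2$ responses, such that

$$
E[\tilde y\mid x,y]=y,\qquad E(v'\tilde y)^2\le\kappa\,v'\Lambda v,\qquad\kappa=1+3p/b\le Csp/m,\tag{14}
$$

for every $v$ with at most $3s$ nonzero entries.

We keep a list of candidates, which initially contains all subsets of size at most $s$. In each round, draw $T$ uniformly from the list and perform the following four steps with new runs. Put $\nu=Cs^{3/2}\kappa k^{1/2}/\tau\ge4s+2$.

**Step 1: a norm adapted to $T$.** From $C(k+s+\log p)$ runs on $T$, obtain $\hat\Psi\approx_\eta\Psi_T$ by (F1), except with probability $p^{-6}$. Put $Q=\hat\Psi^{-1/2}$, so that $Q\Psi_TQ\preceq2I_k$. For $k\times p$ matrices, define $\|M\|^2=\mathrm{tr}(QM\Lambda M'Q)$.

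Let $\mathcal M_j$ be the space of matrices with zero columns outside $j$. In this norm, $B_j$ is the orthogonal projection of $B_\omega$ on $\mathcal M_j$. Put

$$
\Delta_j=\|B_j-B_\omega\|^2=\mathrm{tr}\{\hat\Psi^{-1}(\Psi_j-\Psi_\omega)\},\qquad\zeta=\Delta_T+\tau.
$$

Let $V\supset T$ with $\#(V)\le2s$. The least squares estimator $\hat B_V$ from $\nu$ runs on $V$ is unbiased for $B_V$. By the formula for the mean of an inverse Wishart matrix, the entries of $Q(\hat B_V-B_V)_{\cdot V}\Lambda_{VV}^{1/2}$ have covariance matrix

$$
\frac{(Q\Psi_VQ)\otimes I}{\nu-\#(V)-1}\preceq\frac4\nu I,\tag{15}
$$

where the subscript $\cdot V$ selects the columns in $V$.

**Step 2: a nearly sufficient panel.** Let $G=Q(B_\omega-B_T)\Lambda$. For $V=T\cup j$ with $\#(j)\le s$, orthogonality gives

$$
F_V:=\mathrm{tr}(G_{\cdot V}\Lambda_{VV}^{-1}G_{\cdot V}')=\|B_V-B_T\|^2=\Delta_T-\Delta_V.
$$

Compute $\hat B_T$ from $\nu$ runs. On $\nu$ further runs, measure $T$ and the responses needed for $\tilde y$. Let $\hat G$ be the average of $Q(x-\hat B_Ty)\tilde y'$ over these runs. It is unbiased for $G$.

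Let $u$ be a unit vector, and let $v$ be supported on $V$ with $v'\Lambda v\le2$. Put $g=(\hat B_T-B_T)'Qu$. The conditional mean of $u'\hat Gv$ given $\hat B_T$ is $u'Gv-g'\Lambda v$, whose variance is at most $8/\nu$ by (15). Given $\hat B_T$, the variable $u'Q(x-\hat B_Ty)$ is centered normal with variance $u'Q\Psi_TQu+g'\Lambda g$. The expectation of this variance is at most $2+4s/\nu\le3$. Thus (F2) and (14) give

$$
\mathrm{Var}(u'\hat Gv)\le(8+18\kappa)/\nu\le26\kappa/\nu.
$$

A $k\times\#(V)$ matrix of Frobenius norm 1 has singular values with sum at most $(2s)^{1/2}$. Consequently, the entries of $Z=\hat G_{\cdot V}\hat\Lambda_V^{-1/2}$ have covariance matrix at most $(52s\kappa/\nu)I$. The squared Frobenius norm of $E[Z]$ lies between $F_V/(1+\eta)$ and $F_V/(1-\eta)$.

Repeat the whole construction of $\hat G$ independently $Cs\log p$ times. Lemma A.2, with $D=2ks$, gives medians $\hat F_V$ satisfying $|\hat F_V-F_V|\le4\eta\zeta$ for all these $V$. Let $\hat V$ maximize $\hat F_V$. Since $F_{T\cup j_*}=\Delta_T$, we obtain

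$$
\|B_{\hat V}-B_\omega\|^2\le8\eta\zeta.\tag{16}
$$

**Step 3: estimation of every $\Delta_j$.** For $M\in\mathcal M_{\hat V}$, consider the known quadratic form

$$
\min_{B\in\mathcal M_j}\mathrm{tr}\{Q(M-B)\hat\Lambda_{\hat V\cup j}(M-B)'Q\},
$$

where $\hat\Lambda_{\hat V\cup j}$ is bordered by zeros. Write it as $|\Pi_jM|^2$, where $\Pi_j$ is a linear map into a Euclidean space of dimension at most $2ks$. It lies within a factor $1\pm\eta$ of the squared distance from $M$ to $\mathcal M_j$. In particular, $|\Pi_jM|^2\le2\|M\|^2$.

By (15), $\Pi_j\hat B_{\hat V}$ has covariance matrix at most $(8/\nu)I$. Using $Cs\log p$ new independent copies of $\hat B_{\hat V}$, Lemma A.2 gives medians $\hat\Delta_j$ with

$$
\big|\hat\Delta_j-|\Pi_jB_{\hat V}|^2\big|\le\eta\big(|\Pi_jB_{\hat V}|^2+\tau\big).
$$

By (16), the distance from $B_{\hat V}$ to $\mathcal M_j$ differs from $\Delta_j^{1/2}$ by at most $(8\eta\zeta)^{1/2}$. Hence $|\hat\Delta_j-\Delta_j|$ is at most an absolute multiple of $\eta^{1/2}(\Delta_j+\zeta)$. We fix $\eta$ so small that

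$$
|\hat\Delta_j-\Delta_j|\le(\Delta_j+\zeta)/100\qquad(\#(j)\le s).\tag{17}
$$

**Step 4: elimination.** Retain $j$ in the list if and only if $\hat\Delta_j\le(\hat\Delta_T+\tau)/10$. By (17), this threshold lies between $0.098\zeta$ and $0.102\zeta$. Thus $j_*$ is retained, and every retained $j$ has $\Delta_j\le\zeta/8$. Put $\Delta_j^0=\mathrm{tr}\{\Psi_T^{-1}(\Psi_j-\Psi_\omega)\}$. Since $\hat\Psi\approx_\eta\Psi_T$, every retained $j$ satisfies

$$
\Delta_j^0\le(\Delta_T^0+\tau)/6.
$$

If $T\supset j_*$, then $\Delta_T^0=0$, and (6) shows that every retained $j$ contains $j_*$. If $T\not\supset j_*$, then (6) gives $\Delta_T^0\ge\tau/(1+\tau)\ge\tau/2$. In this case, every retained $j$ satisfies

$$
\mathrm{tr}(\Psi_T^{-1}\Psi_j)=k+\Delta_j^0-\Delta_T^0<k.
$$

The arithmetic–geometric mean inequality then gives $\det\Psi_j<\det\Psi_T$.

**Conclusion.** Call a candidate underspecified if it does not contain $j_*$, and call a round good if all its estimates have the stated accuracy. Given a successful past, a round fails to be good with probability at most $p^{-5}$.

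In a good round with $T\supset j_*$, all underspecified candidates are removed. Conditionally on $T\not\supset j_*$, the set $T$ is uniform among the underspecified candidates. On average, at most half of them have a strictly smaller value of $\det\Psi_j$. Therefore the expected number of underspecified candidates, restricted to the event that all rounds are good, is at least halved in each round.

After $\lceil(s+2)\log_2p\rceil$ rounds, this expectation is at most $p^{-2}$. Returning a smallest set in the list gives $j_*$ with probability at least $1-2p^{-3}-p^{-2}\ge1-1/p$.

Each round uses at most $C(k+s+\log p)+C\nu s\log p$ runs. Including the preliminary design, the total is at most

$$
C\left\{sk\log p+s^6\frac{p^2}{m^2}(\log p)^2+s^{9/2}\frac pm\frac{k^{1/2}}\tau(\log p)^2\right\}\le Cs^6(\log p)^2R.\qquad\square
$$
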